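\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skw}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Alternating Preconditioned Gradient Descent with Symmetric Measurements:\\ A $1/t$ Law at Every Rank and the Role of the Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating preconditioned gradient descent (APGD) was introduced to solve over-parameterized matrix sensing at a linear rate without damping. It replaces the factorization $LL^\top$ of earlier methods by $LR^\top$ and updates the factors in turn. We ask what it does on the problem that those earlier methods solve, in which the sensing matrices are real symmetric. For a positive semidefinite target, and under a restricted isometry condition, we prove that the error is at least of order $1/t$ from almost every initial point, at the exact rank and at overestimated ranks alike. A matching upper bound holds once the loss is small. At the exact rank the same rate occurs from spectral initialization, where simultaneous updates converge linearly. For indefinite targets the rate is governed by the signature: a set of initial points of positive measure converges linearly to solutions of full search rank if and only if the target has equally many positive and negative eigenvalues. The undamped iteration is discontinuous at rank-deficient solutions, so stable manifold theory does not apply there. We use instead an exact formula for the volume contraction of APGD. Penalizing the skew-symmetric part restores linear convergence without damping.
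\end{abstract}

\section{Introduction}

In symmetric matrix sensing, a symmetric matrix $X_\star\in\R^{n\times n}$ of rank $r_\star$ is to be recovered from
\begin{equation}
y_i=\langle A_i,X_\star\rangle,\qquad A_i=A_i^\top,\qquad i=1,\dots,m,
\label{eq:model}
\end{equation}
written $y=\A(X_\star)$ for short. Real phase retrieval, covariance sketching and the training of quadratic networks all have this form, with $X_\star$ positive semidefinite (PSD). The usual approach is gradient descent (GD) on a factor $L\in\R^{n\times r}$ of $X=LL^\top$. It has two known weaknesses.
\begin{itemize}
\item \textbf{Surplus rank.} When $r>r_\star$, the loss is quartic in the surplus directions and convergence is sublinear \cite{zhuo,xiong}.
\item \textbf{Ill-conditioning.} The iteration count grows with the condition number of $X_\star$ \cite{tong}.
\end{itemize}

\subsection{Dropping symmetry removes the damping}

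Both weaknesses are cured by the preconditioner $(L^\top L+\lambda I)^{-1}$, provided the damping $\lambda$ is chosen well \cite{precgd,xu}. Liu, Han, Tang, Tang and Wang \cite{apgd} argued that an asymmetric factorization is preferable, because it allows alternating updates and these need no damping. Their method, APGD, is recalled in Algorithm~\ref{alg}. It minimizes
\begin{equation}
f(L,R)=\tfrac12\|\A(LR^\top)-y\|_2^2 ,\qquad L,R\in\R^{n\times r}.
\label{eq:loss}
\end{equation}
Xiong, Ding and Du \cite{xiong} found a related benefit for plain GD: passing from $LL^\top$ to $LR^\top$ turns a sublinear rate into a linear one.

Both analyses assume that $\A$ is nearly isometric on all low-rank matrices. The operator in \eqref{eq:model} never is, since it annihilates every skew-symmetric matrix. This looks harmless. The loss still controls the symmetric part of $LR^\top$, which is all that one needs to output. We therefore ask: \textbf{does APGD keep its linear rate when the sensing matrices are symmetric?}

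\begin{algorithm}[h]
\caption{APGD \cite{apgd}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $y$, step size $\eta$, and $L_0,R_0\in\R^{n\times r}$
\FOR{$t=0,1,2,\dots$}
\STATE $L_{t+1}=L_t-\eta\,\nabla_Lf(L_t,R_t)\,(R_t^\top R_t)^\dagger$
\STATE $R_{t+1}=R_t-\eta\,\nabla_Rf(L_{t+1},R_t)\,(L_{t+1}^\top L_{t+1})^\dagger$
\ENDFOR
\ENSURE the iterates $X_t=L_tR_t^\top$
\end{algorithmic}
\end{algorithm}

\subsection{Symmetric measurements bring the slowdown back}

For PSD targets the answer is no, even when the rank is known. Table~\ref{tab} compares this with earlier results.

\begin{theorem}(Informal)
Let the sensing matrices be symmetric and let $X_\star$ be PSD. Under a restricted isometry condition on symmetric matrices, for $r=r_\star$ as well as for $r>r_\star$, almost every run of APGD that recovers $X_\star$ satisfies
$$
\big\|\tfrac12(X_t+X_t^\top)-X_\star\big\|_F=\Theta(1/t).
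$$
If $X_\star$ has $p$ positive and $q$ negative eigenvalues, then linear convergence to a rank-$r$ solution occurs on a set of positive measure exactly when $p=q$.
\end{theorem}

\begin{table}[h]
\caption{Rates for a PSD target. ``General'' means that the restricted isometry property holds on nonsymmetric matrices too.}
\label{tab}
\centering
\begin{tabular}{lccccc}
\hline
method & factorization & sensing matrices & rank & damping & rate\\ \hline
GD \cite{zhuo,xiong} & $LL^\top$ & symmetric & $r>r_\star$ & -- & sublinear\\
PrecGD \cite{precgd} & $LL^\top$ & symmetric & $r\ge r_\star$ & yes & linear\\
GD \cite{xiong} & $LR^\top$ & general & $r>r_\star$ & -- & linear\\
APGD \cite{apgd} & $LR^\top$ & general & $r\ge r_\star$ & no & linear\\
APGD, this paper & $LR^\top$ & symmetric & $r\ge r_\star$ & no & $\Theta(1/t)$\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
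\begin{itemize}
\item We determine the rate of APGD for PSD targets (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds for almost every point of the whole factor space, and it covers runs that approach the discontinuities of the pseudo-inverse.
\item We prove a nonasymptotic lower bound from spectral initialization (Theorem~\ref{thm:spectral}). In that case alternation is itself the cause of the slowdown.
\item We identify the obstruction as the signature $p-q$ (Theorem~\ref{thm:signature}). It also applies to other smooth methods on $LR^\top$, including GD (Theorem~\ref{thm:smooth}), and a fixed penalty removes it (Proposition~\ref{prop:fix}).
\end{itemize}

\section{Related work}

\textbf{Preconditioning.} ScaledGD \cite{tong} updates both factors simultaneously and converges linearly at the exact rank. Damped versions handle surplus rank for the PSD problem \cite{precgd,xu}, and \cite{apgd} removes the damping by alternating. Our results do not contradict \cite{apgd}, whose assumptions exclude \eqref{eq:model}, and our proofs do not use its theorems.

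\textbf{Sublinear rates.} Zhuo et al.\ \cite{zhuo} proved sublinear upper bounds for over-parameterized GD on $LL^\top$. The closest lower bound is that of Xiong, Ding and Du \cite{xiong}, who showed that the loss of this method is $\Omega(1/t^2)$ from a small random start. There the slowdown needs surplus rank, and either preconditioning or asymmetry removes it. Ours occurs with both remedies in place and needs no surplus rank. Recent work also treats asymmetric GD with a balancing term \cite{chen} and computes Kurdyka--{\L}ojasiewicz exponents of factored losses \cite{josz}. Such exponents bound the error from above, but they do not show that typical runs are slow. Quartic valleys are studied in \cite{davis}, and examples of sublinear alternating least squares for tensors appear in \cite{espig}.

\textbf{Splitting a symmetric problem.} Replacing $LL^\top$ by $LR^\top$ in order to alternate is an established device, normally accompanied by a penalty on $L-R$. It has been used for phase retrieval \cite{cailiu}, symmetric nonnegative factorization \cite{zhu} and metric learning \cite{hu}. Proposition~\ref{prop:fix} is a version of this idea that depends only on the product $LR^\top$. We know of no earlier rate for APGD on \eqref{eq:model}, and of no earlier link between such a rate and the signature.

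\textbf{Tools.} The upper bound uses the {\L}ojasiewicz path-length argument \cite{absil}. Theorem~\ref{thm:smooth} uses the Lyapunov--Perron approach to strong stable manifolds \cite{hps}, in the spirit of \cite{lee}. The volume argument parameterizes a matrix by a subspace and its restriction to that subspace, as in the desingularization of \cite{khrulkov,rebjock}.

\section{Main results}

\subsection{Preliminaries}

\textbf{Notation.} Write $\sym X=(X+X^\top)/2$ and $\skw X=X-\sym X$. The spectral norm is $\|\cdot\|$, and $P^\perp=I-P$ for an orthogonal projector $P$. The target $X_\star\neq0$ has $p$ positive and $q$ negative eigenvalues, so $r_\star=p+q$. Its smallest nonzero singular value is $\sigma$. The columns of $U_\star$ are an orthonormal basis of its range, and $P_\star=U_\star U_\star^\top$.

A \emph{solution} is a matrix $X$ of rank at most $r$ with $\sym X=X_\star$. The quadratic form of $X_\star$ vanishes on the kernel of a solution, so every solution has rank at least $\max\{p,q\}$. We measure progress by
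$$
\err_t=\|\sym X_t-X_\star\|_F\le\|X_t-X_\star\|_F .
$$
Convergence is \emph{linear} if the quantity in question is $O(\theta^t)$ for some $\theta<1$. ``Almost every'' refers to Lebesgue measure on pairs $(L_0,R_0)$.

\begin{definition}(Symmetric restricted isometry property)
The operator $\A$ has the symmetric RIP with constant $\delta\in[0,1)$ if
$(1-\delta)\|H\|_F^2\le\|\A(H)\|_2^2\le(1+\delta)\|H\|_F^2$
for all symmetric $H$ of rank at most $4r$.
\end{definition}

Throughout we assume \eqref{eq:model}, the symmetric RIP, $r\ge\max\{p,q\}$, and $0<\eta<1/(1+\delta)$. Apart from its endpoint, this is the step size range of \cite{apgd}.

In the \emph{Gaussian design}, $A_i=m^{-1/2}\sym B_i$ with independent standard Gaussian matrices $B_i$. Then $\delta\le C\sqrt{nr/m}$ with probability at least $1-Ce^{-cn}$ for $m\ge Cnr$ \cite{candesplan}. By compactness, any $\A$ that is nonzero on all nonzero symmetric matrices of rank at most $4r$ has the symmetric RIP with some $\delta<1$ after rescaling. With high probability this includes $m\ge Cnr$ Gaussian rank-one measurements $A_i=a_ia_i^\top$ \cite{rop}.

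\subsection{Main theorems for positive semidefinite targets}

The upper bound holds for every target.

\begin{theorem}\label{thm:upper}
If $\err_0\le\frac{1-\delta}{1+\delta}\cdot\frac{\sigma}{8}$, then $X_t$ converges to a solution and
$$
\err_t\le\frac{C\|X_0\|^2}{\sigma\,\eta\,t}\qquad(t\ge1),
$$
where $C$ depends only on $\delta$ and $r$.
\end{theorem}

Our main result is that almost no run does better.

\begin{theorem}\label{thm:lower}
Let $X_\star$ be PSD and $r\ge r_\star$. Suppose that
\begin{equation}
\delta\le\frac{r_\star}{10r},\qquad
n-r>\frac{4r^2}{\eta\, r_\star}\log\frac1{1-\eta(1+\delta)} .
\label{eq:cond}
\end{equation}
Then $\liminf_{t\to\infty}t\cdot\err_t>0$ for almost every $(L_0,R_0)$. Consequently, almost every run with $\err_t\to0$ has $\err_t=\Theta(1/t)$.
\end{theorem}

\textbf{Sample size and dimension.} For the Gaussian design, the first condition holds when $m\ge Cnr(r/r_\star)^2$, which is the optimal order if $r=O(r_\star)$. For $r=2r_\star$ and $\eta=1/2$, it suffices that $\delta\le1/20$ and $n\ge13r$. When $r=r_\star\le n/2$, Theorem~\ref{thm:signature} below dispenses with \eqref{eq:cond}.

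\textbf{Initialization.} Theorem~\ref{thm:lower} covers every initialization that has a density, including arbitrarily small random perturbations of a warm start. It does not cover spectral initialization, in which $X_0$ is the best rank-$r$ approximation of $\A^*y$. That matrix is symmetric, so it lies in a null set. At the exact rank it is slow as well.

\begin{theorem}\label{thm:spectral}
There are absolute constants $C_0,C,c>0$ with the following property. Let $X_\star$ be PSD, $r=r_\star$, and let $X_0\ne X_\star$ be symmetric. Put $\varepsilon=\|X_0-X_\star\|_F$ and $g=\|P_\star^\perp X_0P_\star\|_F$. If
\begin{equation}
\eta g\ge C_0(\delta+\varepsilon/\sigma)\,\varepsilon,
\label{eq:start}
\end{equation}
then $\err_t=\Theta(1/t)$, and for every $t\ge1$
$$
\|X_t-X_\star\|_F\ge c\min\Big\{\eta g,\ \frac{\sigma}{\sqrt{\eta t}}\Big\}.
$$
For the Gaussian design with $n\ge2r$, $\eta\le0.9$ and $m\ge C\eta^{-2}nr\|X_\star\|_F^2/\sigma^2$, spectral initialization satisfies \eqref{eq:start} and $g\ge c\|X_\star\|_F\sqrt{nr/m}$ with probability at least $1-Ce^{-cn}$.
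\end{theorem}

\textbf{Noise.} In the Gaussian setting of Theorem~\ref{thm:spectral}, any fixed number of iterates depends continuously on $y$. Hence no guarantee of the form $\|X_t-X_\star\|_F\le C(\theta^t+\nu)$ can hold for all small noise levels $\nu$.

\subsection{Extension to indefinite targets and other algorithms}

\begin{theorem}\label{thm:signature}
Let $n\ge2r$, and let $\delta<1$ be arbitrary.
\begin{enumerate}
\item[(a)] If $p\neq q$, then almost every run that converges to a solution of rank $r$ has $\err_t=\Theta(1/t)$.
\item[(b)] If $p=q$, then APGD converges linearly to a solution of rank $r$ from a nonempty open set of initial pairs. If moreover $r=p$, it does so from every initial pair covered by Theorem~\ref{thm:upper}.
\end{enumerate}
\end{theorem}

When $r=\max\{p,q\}$ every solution has rank $r$, so the dichotomy is complete. Real phase retrieval is the case $(p,q,r)=(1,0,1)$.

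The obstruction behind part (a) is not specific to APGD.

\begin{theorem}\label{thm:smooth}
Let $p\ne q$ and $n\ge2r$. Let $\Psi$ be a map on pairs $F=[L,R]\in\R^{n\times2r}$ under which preimages of null sets are null. Suppose that on an open set $\mathcal O$ the map $\Psi$ is $C^2$ and
$\|\Psi(F)-F\|_F\le C(F)\|\sym(LR^\top)-X_\star\|_F$,
with $C(F)$ locally bounded. Then only a null set of initial pairs have orbits that converge linearly to a pair in $\mathcal O$ whose product is a solution.
\end{theorem}

\begin{remark}
\textbf{Comparison with \cite{xiong}.} GD on \eqref{eq:loss} is a polynomial map. Its Jacobian at the origin is nonsingular for $\eta<1/\|\A^*y\|$, so preimages of null sets are null. Its steps are $O(\err_t\|F_t\|_F)$, so linear decay of $\err_t$ forces linear convergence of the factors. By Theorem~\ref{thm:smooth}, this almost never happens for a PSD target, at any rank $r\le n/2$. The exponential speedup from asymmetric factors thus requires asymmetric measurements.
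\end{remark}

\subsection{Restoring the linear rate}

The missing measurements cost nothing, since $\skw X_\star=0$ is known in advance.

\begin{proposition}\label{prop:fix}
Let $r\ge r_\star$, and run APGD on $\tilde f(X)=\frac12\|\A(X)-y\|_2^2+\frac12\|\skw X\|_F^2$. If $\|X_0-X_\star\|_F\le\frac{1-\delta}{1+\delta}\cdot\frac\sigma2$, then for all $t$
$$
\tilde f(X_{t+1})\le\big(1+\eta(1-\delta)/8\big)^{-1}\tilde f(X_t).
$$
\end{proposition}

The penalty adds $O(nr^2)$ operations per iteration and has no parameter. It returns the problem to the setting of \cite{apgd}; we include a short proof that covers every $\delta<1$.

\begin{remark}
\textbf{Comparison with ScaledGD \cite{tong}.} Simultaneous updates preserve $L_t=R_t$. From spectral initialization, ScaledGD on \eqref{eq:loss} therefore coincides with ScaledGD on $\tilde f$, which converges linearly for $\delta\le0.02$ and $\eta\le2/3$ by the local theory of \cite{tong}. In the Gaussian setting of Theorem~\ref{thm:spectral}, changing only the order of the updates changes the rate from linear to $1/t$.
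\end{remark}

\begin{remark}
The phenomenon concerns real measurements. If the $A_i$ are complex Hermitian and the loss uses the complex residuals $\tr(A_iX)-y_i$, their imaginary parts already measure the skew-Hermitian part of $X$.
\end{remark}

\section{Key idea and proof sketch}

\subsection{Why the preconditioner misses the slow directions}

Let $X_\star=uu^\top$, with $u$ and $v$ orthonormal. For $L=u+wv$ and $R=u-wv$,
$$
\sym(LR^\top)=X_\star-w^2vv^\top .
$$
The loss is of order $w^4$, although both Gram matrices equal $1+w^2$ and so have nothing to correct. In general
$$
\sym(LR^\top)=\tfrac14(L+R)(L+R)^\top-\tfrac14(L-R)(L-R)^\top ,
$$
so the model has $r$ positive and $r$ negative squares. The target leaves $r-p$ and $r-q$ of them unused. An unused positive square can cancel an unused negative one, but $|p-q|$ squares have no partner and must shrink to zero. Increasing $r$ does not change this number.

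\subsection{How alternation excites them}

A symmetric start has $w=0$. The first half-step corrects part of the error by moving $L$ alone. The second sees a smaller error and moves $R$ by a smaller amount. Summing these unequal corrections leaves, to first order, a skew part equal to $\eta/(4-\eta)$ times the initial off-diagonal error. Appendix~\ref{app:spectral} makes this precise.

\subsection{Proof outline}

Put $W_{2t-1}=L_t$, $W_{2t}=R_t$ and $Z_j=W_{j-1}W_j^\top$, so that $Z_{2t}=X_t$. Let $P_j$ project onto the range of $W_j$, and define
$$
E_j=\sym Z_j-X_\star,\quad G_j=\A^*\A(E_j),\quad e_j=\|\A(E_j)\|_2,\quad a_j=\|G_jP_j\|_F .
$$
Since $G_j$ is symmetric, both halves of Algorithm~\ref{alg} take the same form:
\begin{equation}
Z_j=P_{j-1}Z_jP_j,\qquad Z_{j+1}=(Z_j-\eta G_jP_j)^\top .
\label{eq:half}
\end{equation}

The upper bound rests on a gradient inequality that does not involve the smallest singular value of the iterate.

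\begin{lemma}(Gradient inequality)\label{lem:grad}
Let $Z=P'ZP$ for orthogonal projectors $P,P'$ of rank at most $r$. Define $E,G,e$ from $Z$ as above, and let $\gamma=\|GP\|_F+\|GP'\|_F$. If $\|E\|_F\le\frac\sigma8\sqrt{\frac{1-\delta}{1+\delta}}$, then
$e^{3/2}\le C\gamma\|Z\|/\sqrt\sigma$.
If also $p=q=r$, then $e\le C\gamma\|Z\|/\sigma$. Here $C$ depends only on $\delta$ and $r$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:upper}. \end{IEEEproof}

The next lemma says that a run whose error is small compared with the distance it has yet to travel stays slow forever. We use it to exclude all rates between linear and $1/t$.

\begin{lemma}(Slow runs stay slow)\label{lem:slow}
Let $\alpha\ge1$, $\beta>0$ and $0<\eta\le1$. Let nonnegative sequences satisfy, for $t\ge t_0$,
$$
\eta s_t^2\le2(\epsilon_t^2-\epsilon_{t+1}^2),\qquad |w_{t+1}-w_t|\le\eta s_t,\qquad \epsilon_t\le\alpha s_t+\beta w_t^2 .
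$$
If $32\alpha\epsilon_{t_0}\le w_{t_0}$ and $0<w_{t_0}\le2^{-10}/(\alpha\beta)$, then for $t>t_0$
$$
w_t\ge\min\Big\{\frac{w_{t_0}}2,\ \frac{2^{-9}}{\beta\sqrt{\eta(t-t_0)}}\Big\}.
$$
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:slow}. \end{IEEEproof}

It remains to show that linear runs are exceptional. If $r>r_\star$, a run may approach a rank-deficient matrix. Then $P_j$ need not converge, and there is no linearization to study. Volumes can nevertheless be tracked exactly. Let $\mu$ be the image of Lebesgue measure times Haar measure under $(\Lambda,V)\mapsto\Lambda V^\top$, where $\Lambda,V\in\R^{n\times r}$ and $V^\top V=I$. On matrices of rank $r$, where $P_j$ is the projector onto the row space of $Z_j$, write \eqref{eq:half} as $Z_{j+1}=\Phi(Z_j)$.

\begin{lemma}(Contraction of error and of volume)\label{lem:volume}
Let $h=r(r+1)/2$, $\rho=1-\eta(1-\delta)/2$, and
$$
\Delta=\big(1-\eta(1+\delta)/2\big)^{r(n-r)}\big(1-\eta(1+\delta)\big)^{h}.
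$$
Then $e_{j+1}\le\rho e_j+C\|P_j^\perp X_\star P_j^\perp\|_F$ with $C$ independent of $j$, and $\mu(\Phi^{-1}\mathcal B)\le\mu(\mathcal B)/\Delta$ for every Borel set $\mathcal B$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:lower}. \end{IEEEproof}

For a PSD target, the first inequality forces every linear run to converge at rate $\rho$ or better. Such a run is confined to sets that shrink at this rate in $(r+r_\star)(n-r)+h$ directions. But APGD contracts only $r(n-r)+h$ directions. Under \eqref{eq:cond} the sets shrink faster than volume can, so linear runs have measure zero.

\section{Conclusion}

With real symmetric measurements and a PSD target, APGD converges at rate $1/t$, and neither knowledge of the rank nor surplus rank helps. The cause is the nonzero signature of the target. A penalty on the skew part is enough to recover the linear rate without damping.

Three cases are left open when $r>\max\{p,q\}$. We do not treat rank-deficient limits if \eqref{eq:cond} fails or the target is indefinite. We do not treat unperturbed spectral initialization with surplus rank. For $p=q$, we do not know whether almost every convergent run is linear.

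\appendix

\subsection{Preliminaries}

\begin{lemma}\label{lem:basic}
Let $N_j=P_j^\perp X_\star P_j^\perp$. For every $j\ge0$,
\begin{gather}
\eta a_j^2\le e_j^2-e_{j+1}^2,\qquad e_j-e_{j+1}\le a_j,\qquad \|G_{j+1}P_j\|_F\le a_j,
\label{eq:descent}\\
e_j\le\frac{2a_j}{\sqrt{1-\delta}}+\sqrt2\,\|N_j\|_F .
\label{eq:normal}
\end{gather}
\end{lemma}
\begin{IEEEproof}
If $\Xi=\Xi P_j$, then $\sym\Xi$ has rank at most $2r$, so $\|\A(\Xi)\|_2^2\le(1+\delta)\|\Xi\|_F^2$. Apply this to $\Xi=G_jP_j$. The expansion $e_{j+1}^2=e_j^2-2\eta a_j^2+\eta^2\|\A(G_jP_j)\|_2^2$ gives the first inequality, and the triangle inequality gives the second. On the space of such $\Xi$, the operator $\mathcal Q\,\Xi=(\A^*\A\,\Xi)P_j$ is PSD with norm at most $1+\delta$. Since $G_{j+1}P_j=(I-\eta\mathcal Q)(G_jP_j)$, the third inequality follows.

Finally, $P_j^\perp(\sym Z_j)P_j^\perp=0$, so $E_j=E_jP_j+P_jE_jP_j^\perp-N_j$. Pairing with $G_j$ gives $e_j^2\le2a_j\|E_j\|_F+\sqrt2\,e_j\|N_j\|_F$, which implies \eqref{eq:normal}.
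\end{IEEEproof}

For full iterations, put
$$
\epsilon_t=e_{2t},\qquad s_t=a_{2t}+a_{2t+1},\qquad d_t=\eta\sum_{u\ge t}s_u .
$$
By the RIP, $\epsilon_t$ is comparable to $\err_t$. The quantity $d_t$ is the length of the remaining path. Lemma~\ref{lem:basic} gives
\begin{equation}
\eta s_t^2\le2(\epsilon_t^2-\epsilon_{t+1}^2),\qquad
\epsilon_{t+1}\le e_{2t+1}\le\epsilon_t\le e_{2t+1}+s_t,\qquad
\|G_{2t+1}P_{2t}\|_F+\|G_{2t+1}P_{2t+1}\|_F\le s_t .
\label{eq:full}
\end{equation}
In particular, if $e_{2t+1}\le Cs_t$ for all large $t$, then $\epsilon_t$, $s_t$ and $d_t$ decay linearly.

If $Z_j$ has rank $r$, then $\sigma_r(Z_j)\le\|W_{j-1}\|\,\sigma_r(W_j)$, where $\sigma_r$ is the $r$th singular value. Hence the factors satisfy
\begin{equation}
\|W_{j+1}-W_{j-1}\|_F\le\eta a_j\|W_{j-1}\|/\sigma_r(Z_j).
\label{eq:factor}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:grad} and Theorem~\ref{thm:upper}}\label{app:upper}

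\begin{IEEEproof}[Proof of Lemma~\ref{lem:grad}]
Write $Y=\sym Z=Y_1+Y_2$, where $Y_1$ is a best rank-$r_\star$ approximation obtained from the eigendecomposition. Let $\Pi$ project onto $\ker Y_1$. By the Weyl and Eckart--Young theorems, $\|Y_1^\dagger\|\le2/\sigma$, $\|Z\|\ge\sigma/2$ and $\|Y_2\|_F\le\|E\|_F$. From $Z=P'ZP$ we get
$$
\|GY\|_F\le\gamma\|Z\|,\qquad\|GYG\|\le\gamma^2\|Z\| .
$$
We estimate $e^2=\langle G,E\rangle$ through the decomposition $E=(E-\Pi E\Pi)+Y_2-\Pi X_\star\Pi$.

For the first term, $\Pi^\perp=YY_1^\dagger$ gives
$$
|\langle G,E-\Pi E\Pi\rangle|\le2\|G\Pi^\perp\|_F\|E\|_F\le4\gamma\|Z\|\|E\|_F/\sigma .
$$

For the second, $GY_2G=GYG-(GY)Y_1^\dagger(YG)$ has norm at most $4\gamma^2\|Z\|^2/\sigma$. The matrix $GY_2$ has at most $2r$ nonzero eigenvalues, and their squares are eigenvalues of $(GY_2G)Y_2$. Therefore
$$
|\langle G,Y_2\rangle|=|\tr(GY_2)|\le4r\gamma\|Z\|\sqrt{\|Y_2\|/\sigma}.
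$$

For the third, $\Pi X_\star=Y_2-\Pi E$, so $\Pi X_\star\Pi=(\Pi X_\star)X_\star^\dagger(X_\star\Pi)$ has Frobenius norm at most $4\|E\|_F^2/\sigma$. By the RIP and the hypothesis,
$$
|\langle G,\Pi X_\star\Pi\rangle|\le4\sqrt{1+\delta}\;e\,\|E\|_F^2/\sigma\le e^2/2 .
$$

Adding the three bounds proves the first claim. If $p=q=r$, then $Y$ has rank at most $2r=r_\star$. So $Y_2=0$, which gives the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Since $e_j$ is nonincreasing, every $Z_j$ satisfies the hypothesis of Lemma~\ref{lem:grad}. Also $\|Z_{2t+1}\|\le\|X_t\|+\epsilon_t\le2\|X_t\|$. We claim that
$$
\epsilon_t^{3/2}\le K_ts_t,\qquad K_t=C\|X_t\|/\sqrt\sigma .
$$
If $e_{2t+1}\ge\epsilon_t/2$, this follows from Lemma~\ref{lem:grad} at $Z_{2t+1}$ and \eqref{eq:full}. Otherwise $s_t\ge\epsilon_t/2$, and it follows from $\epsilon_t\le\sigma\le2\|X_t\|$.

The iteration is stationary once $\epsilon_t=0$. For $\epsilon_t>0$, concavity of $x^{1/4}$ gives
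$$
\sqrt{\epsilon_t}-\sqrt{\epsilon_{t+1}}\ge\frac{\epsilon_t^2-\epsilon_{t+1}^2}{4\epsilon_t^{3/2}}\ge\frac{\eta s_t}{8K_t}.
$$
Hence $\|X_{t+1}\|\le\|X_t\|\big(1+8C(\sqrt{\epsilon_t}-\sqrt{\epsilon_{t+1}})/\sqrt\sigma\big)$. The product of these factors is at most $e^{8C}$, so $K_t\le K:=C'\|X_0\|/\sqrt\sigma$. Summing,
\begin{equation}
d_t\le8K\sqrt{\epsilon_t}.
\label{eq:length}
\end{equation}
Thus $X_t$ converges. Moreover $\epsilon_t-\epsilon_{t+1}\ge\eta s_t^2/(4\epsilon_t)\ge\eta\epsilon_t^2/(4K^2)$, which gives $\epsilon_t\le4K^2/(\eta t)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

\begin{IEEEproof}
Let $w=w_{t_0}$. The sequence $\epsilon_t$ is nonincreasing, and each step changes $w_t$ by at most $\sqrt2\,\epsilon_{t_0}\le w/16$. Let $T$ be the first time with $w_T\le w/2$; if there is none, we are done. Let $t'$ be the last time before $T$ with $w_{t'}\ge w$. Then $w_u\le2w$ on $[t',T]$, $w_T\ge w/4$, and $\eta\sum_{t'\le u<T}s_u\ge w/2$.

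If $u\in[t',T)$ has $\epsilon_u\ge8\beta w^2$, then $s_u\ge\epsilon_u/(2\alpha)$, and so
$$
\eta s_u\le2(\epsilon_u^2-\epsilon_{u+1}^2)/s_u\le8\alpha(\epsilon_u-\epsilon_{u+1}).
$$
These steps contribute at most $8\alpha\epsilon_{t_0}\le w/4$ in total. The other steps therefore contribute at least $w/4$. By Cauchy--Schwarz they contribute at most $8\beta w^2\sqrt{2\eta(T-t')}$. It follows that
$$
T-t_0\ge\frac{2^{-11}}{\eta\beta^2w^2},\qquad\epsilon_T\le8\beta w^2 .
$$
In particular $32\alpha\epsilon_T\le w/4\le w_T$, so the hypotheses hold again at time $T$.

Repeating the argument gives times $t_0=T_0<T_1<\cdots$. On $[T_0,T_1)$ we have $w_t>w_{t_0}/2$. On $[T_k,T_{k+1})$ with $k\ge1$ we have $w_t\ge w_{T_{k-1}}/8$ and $t-t_0\ge2^{-11}/(\eta\beta^2w_{T_{k-1}}^2)$. This proves the bound.
\end{IEEEproof}

We use the following consequence twice.

\begin{lemma}\label{lem:gap}
Suppose that a run has $\epsilon_t\to0$, and that $\epsilon_t\le\alpha s_t+\beta d_t^2$ for some constants $\alpha,\beta$ and all large $t$. Then either $\epsilon_t$ and $d_t$ decay linearly, or $\err_t=\Theta(1/t)$.
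\end{lemma}
\begin{IEEEproof}
We may take $\alpha\ge1$ and $\beta>0$. Theorem~\ref{thm:upper} applies from some time on, so $\err_t=O(1/t)$ and $d_t\to0$. If $d_t>32\alpha\epsilon_t$ for arbitrarily large $t$, Lemma~\ref{lem:slow} with $w_t=d_t$ gives $d_t\ge c/\sqrt t$ eventually. Then \eqref{eq:length} gives $\epsilon_t\ge c'/t$. Otherwise $\beta d_t^2\le\epsilon_t/2$ eventually, so $\epsilon_t\le2\alpha s_t$ and the decay is linear.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:volume} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:volume}]
For a projector $P$ of rank at most $r$, let $\mathcal T$ be the space of symmetric $H$ with $P^\perp HP^\perp=0$. Let $\mathcal H$ be the compression of $\A^*\A$ to $\mathcal T$; its spectrum lies in $[1-\delta,1+\delta]$. Let $\mathcal DH=\sym(HP)$. This operator annihilates the symmetric matrices orthogonal to $\mathcal T$. On $\mathcal T$ it has eigenvalues $1/2$ and $1$, with multiplicities $r(n-r)$ and $h$ when $P$ has rank $r$. By the min--max principle, the corresponding eigenvalues of $\mathcal{DH}$ lie in $\frac12[1-\delta,1+\delta]$ and $[1-\delta,1+\delta]$.

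\emph{Error.} The operator $I-\eta\mathcal{DH}$ is self-adjoint on $\mathcal T$ for the norm $\|\A(\cdot)\|_2$, with spectrum in $(0,\rho]$. With $P=P_j$ we have $E_j+N_j\in\mathcal T$ and
$$
E_{j+1}=(I-\eta\mathcal{DH})(E_j+N_j)-(N_j-\eta\mathcal D\A^*\A N_j).
$$
This proves the first claim.

\emph{Volume.} Fix $V$ and let $P=VV^\top$. Before the transposition, the step \eqref{eq:half} sends $\Lambda V^\top$ to $\Lambda'V^\top$, where $\Lambda'$ is an affine function of $\Lambda$. Define $\mathcal J\Lambda=\sym(\Lambda V^\top)\in\mathcal T$. Then $\mathcal J^*H=HV$ and $\mathcal{JJ}^*=\mathcal D$, so the affine map has determinant
\begin{equation}
\det(I-\eta\mathcal J^*\mathcal{HJ})=\det(I-\eta\mathcal{DH})\ge\Delta>0 .
\label{eq:det}
\end{equation}
Integrating over $V$ gives $\mu(\Phi^{-1}\mathcal B)\le\mu(\mathcal B^\top)/\Delta$.

It remains to see that transposition preserves $\mu$. This measure is invariant under $Z\mapsto O_1ZO_2$ for orthogonal $O_1,O_2$. So the integral of a nonnegative function equals the integral of its average over $(O_1,O_2)$. The indicators of $\mathcal B$ and $\mathcal B^\top$ have the same average, because the square matrices $Z$ and $Z^\top$ lie in the same orbit.
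\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
If $L_0,R_0$ are independent Gaussian matrices, then $V=R_0(R_0^\top R_0)^{-1/2}$ is Haar distributed and $\Lambda=L_0(R_0^\top R_0)^{1/2}$ has a density given $V$. So it suffices to prove the theorem for $\mu$-almost every $X_0$. Matrices of rank below $r$ form a $\mu$-null set, and by Lemma~\ref{lem:volume} almost every run avoids them. If $\epsilon_t\not\to0$, the conclusion holds because $\epsilon_t$ is monotone. Otherwise $X_t$ converges to a solution $\bar X$ by Theorem~\ref{thm:upper}.

\textbf{Step 1: only two rates occur.} If $\bar Xv=0$, then $v^\top X_\star v=0$, and so $X_\star v=0$. The same holds for $\bar X^\top$. Hence $U_\star^\top=B\bar X=B'\bar X^\top$ for some matrices $B,B'$. Since $Z_jP_j^\perp=0$, for $j\in\{2t,2t+1\}$ we obtain
\begin{equation}
\|U_\star^\top P_j^\perp\|_F\le Cd_t,\qquad\|N_j\|_F\le Cd_t^2,
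\label{eq:angle}
\end{equation}
with $C$ depending on the run. This holds whatever the rank of $\bar X$. By \eqref{eq:normal} and Lemma~\ref{lem:gap}, either $\err_t=\Theta(1/t)$ or the run is linear.

\textbf{Step 2: linear runs have rate $\rho$.} Suppose $e_j=O(\theta^j)$ with $\theta<1$. Then $d_t=O(\theta^{2t})$, so \eqref{eq:angle} and Lemma~\ref{lem:volume} give $e_{j+1}\le\rho e_j+O(\theta^{2j})$. We may therefore replace $\theta$ by any number larger than $\max\{\rho,\theta^2\}$. After finitely many replacements $\theta^2<\rho$, and then $e_j=O(\rho^j)$. Consequently there is an integer $M$ such that, for every $j$, the matrix $Z_j$ lies in
$$
\mathcal B_j=\big\{Z:\ \|Z\|_F\le M,\ \ \|\sym Z-X_\star\|_F\le M\rho^j,\ \ \|U_\star^\top P_Z^\perp\|_F\le M\rho^j\big\},
$$
where $P_Z$ projects onto the row space of $Z$.

\textbf{Step 3: these sets are too small.} Fix $M$ and write $Z=\Lambda V^\top$. The $r$-dimensional subspaces containing the range of $U_\star$ form a compact submanifold of the Grassmannian of codimension $r_\star(n-r)$. The third condition puts the range of $V$ within $O(\rho^j)$ of it, which has probability $O(\rho^{jr_\star(n-r)})$.

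Given $V$, complete it to an orthogonal matrix $[V,V_\perp]$. Then
$$
V_\perp^\top(\sym Z)V=\tfrac12V_\perp^\top\Lambda,\qquad V^\top(\sym Z)V=\sym(V^\top\Lambda).
$$
So the second condition confines $r(n-r)+h$ coordinates of $\Lambda$ to intervals of length $O(\rho^j)$, and the first bounds the others. Thus $\mu(\mathcal B_j)=O(\rho^{jk})$ with $k=(r+r_\star)(n-r)+h$.

By Lemma~\ref{lem:volume}, the initial matrices with $Z_j\in\mathcal B_j$ have measure $O((\rho^k/\Delta)^j)$. Now $\delta\le1/10$ gives $\log(1/\rho)\ge0.45\eta$. Also $\log\frac{\rho}{1-\eta(1+\delta)/2}\le2\eta\delta$ and $h\le r^2$. By \eqref{eq:cond},
$$
\log\frac{\Delta}{\rho^k}\ge(n-r)\,\eta\,(0.45r_\star-2\delta r)-r^2\log\frac1{1-\eta(1+\delta)}>0 .
$$
Let $j\to\infty$ and take the union over $M$. The linear runs form a null set.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}

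\begin{IEEEproof}
Unnamed constants in this proof are absolute. Since $\eta g\le\varepsilon$, condition \eqref{eq:start} gives $\delta+\varepsilon/\sigma\le1/C_0$. For large $C_0$, Theorem~\ref{thm:upper} applies and $\|E_j\|_F\le2\varepsilon\le\sigma/2$ for all $j$. Choose a basis in which $X_\star=\operatorname{diag}(\Sigma,0)$, and write
$$
Z_j=\begin{pmatrix}M_j&Q_j^\top\\S_j&*\end{pmatrix},\qquad g_j=\frac{S_j+Q_j}2,\qquad w_j=\frac{S_j-Q_j}2 .
$$
Then $g_j=(E_j)_{21}$, $\|g_0\|_F=g$ and $w_0=0$.

\textbf{Step 1: the normal residual.} We have $\sym M_j\succeq\Sigma/2$. So $\|M_j^{-1}\|\le2/\sigma$, the matrix $Z_j$ has rank $r$, and $P_j^\perp$ projects onto $\ker Z_j$. A vector $(v_1,v_2)$ in this kernel satisfies $M_jv_1=-Q_j^\top v_2$, and hence
$$
\|v_1\|_2\le2\|Q_j^\top v_2\|_2/\sigma,\qquad v_1^\top\Sigma v_1\le2v_1^\top M_jv_1\le4\|Q_j^\top v_2\|_2^2/\sigma .
$$
Summing over an orthonormal basis of the kernel gives
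$$
\|P_j-P_\star\|_F\le3\|Q_j\|_F/\sigma,\qquad\|N_j\|_F\le\tr N_j\le4\|Q_j\|_F^2/\sigma .
$$
Insert $\|Q_j\|_F\le\|E_j\|_F+\|w_j\|_F$ into \eqref{eq:normal} and absorb the term $\|E_j\|_F^2/\sigma$. For an absolute constant $\alpha\ge1$,
\begin{equation}
e_j\le\alpha a_j+\alpha\|w_j\|_F^2/\sigma .
\label{eq:valley}
\end{equation}

\textbf{Step 2: a nearly conserved quantity.} By \eqref{eq:half},
$$
S_{j+1}=Q_j-\eta(P_jG_j)_{21},\qquad Q_{j+1}=S_j-\eta(G_jP_j)_{21}.
$$
In particular $\|w_{j+1}+w_j\|_F\le\eta a_j$. If $H$ is symmetric with zero diagonal blocks, every linear combination of $E_j$ and $H$ has rank at most $4r$. Polarizing the RIP gives $\|(G_j)_{21}-g_j\|_F\le C\delta e_j$. Also $\|G_j\|\le\sqrt2\,e_j$. Up to errors of norm $C\eta(\delta+\|Q_j\|_F/\sigma)e_j$, we therefore have
$$
g_{j+1}=(1-\eta/2)g_j,\qquad w_{j+1}=-w_j+\eta g_j/2 .
$$
Consequently $z_j=w_j-\frac{\eta}{4-\eta}g_j$ satisfies
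\begin{equation}
\|z_{j+1}+z_j\|_F\le C\eta(\delta+\|Q_j\|_F/\sigma)e_j,\qquad\|z_0\|_F\ge\eta g/4 .
\label{eq:conserved}
\end{equation}

\textbf{Step 3: the linear phase.} Let $j_0$ be the first index with $e_{j_0}\le32\alpha^3e_0^2/\sigma$. It exists since $e_j\to0$. We claim that $\|w_j\|_F\le4\alpha e_0$ for $j\le j_0$ and that $e_j\le2\alpha a_j$ for $j<j_0$.

Suppose the second bound holds for all $i<j$. Then \eqref{eq:descent} gives $\eta a_i\le4\alpha(e_i-e_{i+1})$, and so $\|w_j\|_F\le\eta\sum_{i<j}a_i\le4\alpha e_0$. If $j<j_0$, the last term of \eqref{eq:valley} is then at most $e_j/2$. This proves the claim by induction.

It follows that $\eta\sum_{j<j_0}e_j\le C\varepsilon$, and that $\|Q_j\|_F\le C\varepsilon$ for $j\le j_0$. By \eqref{eq:conserved} and \eqref{eq:start}, $\|z_j\|_F\ge\eta g/5$ for $j\le j_0$. This gives $\|Z_j-X_\star\|_F\ge c\eta g$ during this phase. Since $\|g_{j_0}\|_F\le C\varepsilon^2/\sigma$, it also gives $\|w_{j_0}\|_F\ge\eta g/8$.

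\textbf{Step 4: the slow phase.} Apply Lemma~\ref{lem:slow} to $(e_j,a_j,\|w_j\|_F)$ from time $j_0$, with $\beta=\alpha/\sigma$. Its initial conditions hold for large $C_0$, because $e_{j_0}\le C\varepsilon^2/\sigma$ and $\eta g/8\le\|w_{j_0}\|_F\le C\varepsilon$. This yields the stated bound on $\|X_t-X_\star\|_F\ge\|w_{2t}\|_F$.

The kernels of the limit $\bar X$ and of $\bar X^\top$ lie in $\ker X_\star$, and they equal it by dimension. So the off-diagonal blocks of $\bar X$ vanish, and $\|w_{2t}\|_F\le d_t$. Now \eqref{eq:length} and Theorem~\ref{thm:upper} give $\err_t=\Theta(1/t)$.

\textbf{Step 5: spectral initialization.} Write $\A^*y=X_\star+\Xi$ and $\tau=\|X_\star\|_F\sqrt{n/m}$. Given $y$, the matrix $\Xi$ is $(\|y\|_2^2/\|X_\star\|_F^2-1)X_\star$ plus $\|y\|_2/\sqrt m$ times a standard Gaussian vector in the space of symmetric matrices orthogonal to $X_\star$. By the standard bounds for $\chi^2$ variables and Gaussian matrices, with probability at least $1-Ce^{-cn}$,
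$$
\|\Xi\|\le C\tau,\qquad\|\Xi_{21}\|_F\ge c\sqrt r\,\tau,\qquad\delta\le C\sqrt{nr/m}.
$$
The remainder $D=\A^*y-X_0$ satisfies $\|D\|\le\|\Xi\|$ and $D=DP_0^\perp$. Hence $\varepsilon\le2\sqrt{2r}\,\|\Xi\|$. Since $\|P_0^\perp U_\star\|_F\le\varepsilon/\sigma$, we also have $\|g_0-\Xi_{21}\|_F\le\|\Xi\|\varepsilon/\sigma$. The assumption on $m$ makes $\sqrt r\,\tau/\sigma$ and $\delta$ as small a multiple of $\eta$ as we wish. Thus $g\ge c\sqrt r\,\tau\ge c'\varepsilon$, and \eqref{eq:start} holds.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $J_r=\frac12\left(\begin{smallmatrix}0&I_r\\I_r&0\end{smallmatrix}\right)$, so that $\sym(LR^\top)=FJ_rF^\top$. The real algebraic set $\{F:FJ_rF^\top=X_\star\}$ is a finite union of smooth submanifolds \cite[Ch.~9]{bcr}. Fix one of them, $\mathcal S$, and a point $\bar F\in\mathcal S\cap\mathcal O$.

\begin{IEEEproof}
\textbf{Step 1: a neutral direction that is not tangent to $\mathcal S$.} On $\mathcal W=\operatorname{range}\bar F^\top$, the form $J_r$ has $p$ positive and $q$ negative squares. The $J_r$-orthogonal complement of $\mathcal W$ is $\mathcal W'=\{k:\bar FJ_rk=0\}$. If the form vanished on $\mathcal W'$, then $\mathcal W'\subseteq\mathcal W$, and $\mathcal W/\mathcal W'$ would have $r-\dim\mathcal W'$ squares of each sign. This contradicts $p\ne q$.

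So there is $k\in\mathcal W'$ with $k^\top J_rk\ne0$. In particular $\bar F$ has rank below $2r\le n$, and there is a unit vector $v$ with $\bar F^\top v=0$. For $\xi=vk^\top$,
$$
(\bar F+\tau\xi)J_r(\bar F+\tau\xi)^\top=X_\star+\tau^2(k^\top J_rk)vv^\top .
$$
The bound on $\Psi(F)-F$ therefore gives $D\Psi(\bar F)\xi=\xi$. On the other hand, every curve $F(\tau)$ through $\bar F$ with velocity $\xi$ satisfies
$$
v^\top F(\tau)J_rF(\tau)^\top v=\tau^2k^\top J_rk+o(\tau^2),
$$
while $v^\top X_\star v=0$. So $\xi$ is not tangent to $\mathcal S$.

\textbf{Step 2: linearly convergent orbits lie on a Lipschitz graph.} Take local coordinates $(x,z)$ centered at $\bar F$ in which $\mathcal S=\{z=0\}$. Points of $\mathcal S$ are fixed, so
$$
\Psi(x,z)=\big(x+\phi(x,z),\ Bz+\psi(x,z)\big),\qquad\phi(x,0)=0,\quad\psi(x,0)=0,\quad\partial_z\psi(0,0)=0 .
$$
By Step 1, $B$ has the eigenvalue $1$. Split $z=(b,c)$ along the spectral subspaces of $B$ for $|\lambda|\ge1$ and $|\lambda|<1$. The first of these is nonzero.

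Fix $\theta<1$, and choose $\vartheta\in(\theta,1)$ above the spectral radius on the second subspace. Consider two orbits that stay in the ball of radius $\zeta$ and satisfy $|z_t|\le\zeta\vartheta^t$. Denote their differences by $\tilde x_t$ and $\tilde z_t=(\tilde b_t,\tilde c_t)$, and put
$$
D_x=\sup_t|\tilde x_t|<\infty,\qquad D_z=\sup_t\vartheta^{-t}|\tilde z_t|<\infty .
$$
The derivatives $\partial_x\phi$ and $\partial_x\psi$ are $O(|z|)$, and $\partial_z\psi$ is $O(\zeta)$. So at time $t$ the two values of $\psi$ differ by at most $C\zeta\vartheta^t(D_z+D_x)$, and those of $\phi$ by at most $C\vartheta^t(D_z+\zeta D_x)$.

Sum the recursions for $\tilde x_t$ and $\tilde c_t$ forward from $0$. Sum the recursion for $\tilde b_t$ backward from infinity, which is legitimate because negative powers of $B$ grow at most polynomially on that subspace. We obtain
$$
D_x\le|\tilde x_0|+CD_z+C\zeta D_x,\qquad D_z\le C|\tilde c_0|+C\zeta(D_z+D_x).
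$$
For small $\zeta$ these imply $|\tilde b_0|\le C(|\tilde x_0|+|\tilde c_0|)$. The starting points of such orbits thus lie on a Lipschitz graph over $(x,c)$, which is a null set.

\textbf{Step 3: conclusion.} For each rational $\theta<1$, countably many of these open balls cover $\mathcal S\cap\mathcal O$. An orbit that converges at rate $\theta$ to a point of $\mathcal S\cap\mathcal O$ has a tail of the kind considered in Step 2. Its initial point therefore lies in a countable union of iterated preimages of null sets.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:signature}}

\begin{IEEEproof}[Proof of (a)]
Let $X_t$ converge to a solution $\bar X$ of rank $r$, and let $\mathcal T$ be the tangent space of the rank-$r$ manifold at $\bar X$. Abbreviate $E=E_{2t+1}$, $G=G_{2t+1}$, $e=e_{2t+1}$ and $d=d_t$. Since $\|Z_{2t+1}^\top-\bar X\|_F\le d$, we have $E=\sym\xi+O(d^2)$ for some $\xi\in\mathcal T$. Choosing the shortest $\xi$ with the same symmetric part, we may assume $\|\xi\|_F\le C(e+d^2)$.

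The projectors $P_{2t}$ and $P_{2t+1}$ are within $O(d)$ of the projectors onto the row and column spaces of $\bar X$. By \eqref{eq:full},
$$
e^2=\langle G,E\rangle\le C(s_t+ed)(e+d^2)+Ced^2 .
$$
Considering the cases $e\le d^2$ and $e>d^2$, we get $e\le C(s_t+d^2)$ for large $t$. So Lemma~\ref{lem:gap} applies, and it remains to exclude linear runs.

In a linear run, \eqref{eq:factor} shows that the factors stay bounded and converge linearly. Their limits have full column rank, since $\bar X$ has rank $r$. Near such a pair the APGD map is smooth and its steps are $O(\err_t)$. When the frozen factor has full column rank, each half-step is an invertible affine map of the other factor, by \eqref{eq:det}. By Fubini's theorem, preimages of null sets are null. Theorem~\ref{thm:smooth} now shows that linear runs form a null set.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
If $p=q=r$, the second part of Lemma~\ref{lem:grad} and the boundedness of $Z_j$ give $e_{2t+1}\le Cs_t$. So convergence is linear, and the limit has rank $r$ because every solution does.

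Now let $r>p=q\ge1$. Choose an injective matrix $T\in\R^{r\times(r-p)}$ whose top square block is skew-symmetric. This is possible because the block can have corank at most one and there is at least one more row. Then
$$
\mathcal K=\{((x,0),Tx):x\in\R^{r-p}\}\subset\R^r\times\R^r
$$
is isotropic for $J_r^{-1}=4J_r$. It meets $\R^r\times\{0\}$ and $\{0\}\times\R^r$ trivially. By Witt's theorem there is an invertible matrix $O$ whose last $r-p$ columns span $\mathcal K$, with $J_r=O\operatorname{diag}(J_p,J_{r-p})O^\top$. Write $FO=[F_1,F_2,F_3]$, with $2p$, $r-p$ and $r-p$ columns. Then
$$
Y:=\sym(LR^\top)=F_1J_pF_1^\top+\sym(F_2F_3^\top).
$$

Choose $\bar F_1$ with $\bar F_1J_p\bar F_1^\top=X_\star$, choose $\bar F_2$ of full column rank with $U_\star^\top\bar F_2=0$, and set $\bar F_3=0$. The resulting $\bar F=[\bar L,\bar R]$ has kernel $\mathcal K$. So $\bar L$ and $\bar R$ are injective, and $\bar L\bar R^\top$ is a solution of rank $r$.

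For $F$ near $\bar F$, let $P$ project onto the range of $[F_1,F_2]$, and define $E,G,e$ as before. Then $P^\perp YP^\perp=0$ and $\|GP\|_F\le C\|GF\|_F$. Let $H$ be the projection of $U_\star$ onto the orthogonal complement of the range of $F_2$. Then $P^\perp YH=0$, so $P^\perp X_\star H=-P^\perp EH$. Since $U_\star^\top H$ is close to $I$, this gives $\|P^\perp U_\star\|_F\le Ce$. As in the proof of \eqref{eq:normal},
$$
e\le C\|GP\|_F+C\|P^\perp X_\star P^\perp\|_F\le C\|GF\|_F+Ce^2 .
$$
Hence $e_{2t+1}\le Cs_t$ whenever $[L_{t+1},R_t]$ lies in a fixed small neighborhood of $\bar F$. By \eqref{eq:length} and \eqref{eq:factor}, a run started close enough to $\bar F$ never leaves this neighborhood. It converges linearly to a solution of rank $r$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:fix}}

\begin{IEEEproof}
The operator $\tilde\A(X)=(\A(X),\skw X)$ satisfies the RIP with constant $\delta$ on all matrices of rank at most $2r$, and $2\tilde f(X)=\|\tilde\A(X-X_\star)\|^2$. Let $X=L_{t+1}R_t^\top$, $D=X-X_\star$, $e=\|\tilde\A(D)\|$ and $G=\nabla\tilde f(X)$. Let $P_L$ and $P_R$ project onto the ranges of the two factors, and let $\eta s_t$ be the total length of the two half-steps. The proof of \eqref{eq:descent} applies unchanged. It shows that $\tilde f$ does not increase at any half-step, and that
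$$
\tilde f(X_t)-\tilde f(X_{t+1})\ge\eta s_t^2/4,\qquad\|GP_R\|_F+\|P_LG\|_F\le s_t .
$$
In particular $\|D\|_F\le\frac\sigma2\sqrt{\frac{1-\delta}{1+\delta}}$. Since $P_L^\perp DP_R^\perp=-P_L^\perp DX_\star^\dagger DP_R^\perp$,
$$
e^2=\langle G,D\rangle\le s_t\|D\|_F+\sqrt{1+\delta}\;e\,\|D\|_F^2/\sigma\le\frac{s_te}{\sqrt{1-\delta}}+\frac{e^2}2 .
$$
Thus $s_t^2\ge(1-\delta)e^2/4\ge(1-\delta)\tilde f(X_{t+1})/2$, and the claim follows.
\end{IEEEproof}

\end{document}
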